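\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{booktabs,cite}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{A Short Proof of the Best-Response Reduction for Two-Layer Energy-Sharing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clearing a two-layer energy-sharing market under voltage constraints is a bilevel problem. Liu, Su, Wang, and Liu reduced it to a single level by describing the modes through which each prosumer passes as the base price rises. Their argument combines a case analysis of optimality conditions, multi-parametric programming, and a coupled sensitivity calculation. This paper gives a proof that needs none of these steps. We first write each prosumer's decision in closed form as a function of the local sharing price and verify it by expanding one quadratic. We then read the mode sequences, the monotonicity properties, and the single-level reduction from this formula. For $n$ prosumers, one sort of $3n$ numbers produces the whole best-response function. Exact examples show that three further assertions in the first version of that work, including the tightness of its conic relaxation, are false as stated, and we prove a corrected form of each.
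\end{abstract}

\section{Introduction}

Distribution feeders serve growing numbers of prosumers who can trade energy with one another. In the two-layer design of Su et al.\ \cite{su}, prosumers trade within lower-layer energy-sharing markets (L-ESMs), and an upper-layer market (U-ESM) steers each of them through a base price. The difficulty is that every nodal injection seen by the U-ESM is the outcome of a game. To enforce voltage limits without iterating between the layers, the U-ESM must know this outcome at every price.

The relevant earlier work falls into three groups. The first concerns this market. Su et al.\ \cite[Propositions~3--5]{su} identified the L-ESM equilibrium with the solution of a quadratic program, related shared energy to shadow prices, and proved that uncleared energy is monotone in the base price. Liu et al.\ \cite{liu} determined the mode sequence of every prosumer and obtained a piecewise linear best-response function, which makes the clearing problem single-level. We regard this structure theorem with its reduction (Lemmas~1--4 and Proposition~1 of \cite{liu}) as their main result. Its proof enumerates Karush--Kuhn--Tucker (KKT) cases, invokes a theorem on multi-parametric quadratic programs, solves a linear system for the derivatives on each active set, and then orders the transitions. The revised version \cite{liurev} keeps this chain of statements and refers to six appendices for the proofs.

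The second group supplies our method. Expressing each player's action through the aggregate is the classical replacement-function technique for Cournot games \cite{sy,cornes}. Sorting the breakpoints of clipped responses is standard for the continuous quadratic knapsack problem \cite{hkl,patriksson}.

The third group studies conic relaxations of power flow. On radial networks these are exact under conditions on injections, voltages, or angles \cite{low,ltz}, and can fail otherwise \cite{kocuk}.

These strands suggest that the base price, which couples all prosumers, is an inconvenient parameter. We use the sharing price instead and compute the base price last. This paper makes two contributions:
\begin{enumerate}
\item \textbf{A short, self-contained proof of the main result.} Inverting one two-piece linear function and clipping the result gives a prosumer's decision in all modes at once. The three mode sequences correspond to the three positions of one number relative to an interval. No outside result is used. The construction takes $O(n\log n)$ operations, whereas the algorithms of \cite{liu,liurev} scan all $n$ prosumers at each of up to $3n$ transitions.
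\item \textbf{Corrections to three accompanying assertions.} It is asserted in \cite{liu} that a market whose prosumers are all in Mode~4 stays there, that each breakpoint of the injection is a breakpoint of the uncleared energy, and that the conic relaxation is tight whenever reactive power ranges over a compact interval. The corresponding statements in \cite{liurev} omit the first two, and that version does not relax the power-flow equations. We disprove all three assertions and prove a valid replacement for each.
\end{enumerate}

Section II states the model, and Section III solves the L-ESM subproblem. Section IV gives the main result and the clearing algorithm. Section V presents the examples, and Section VI concludes.

\section{Market Model and Formulation}

The network is a tree with nodes $\mathcal N$ and branches $\mathcal E$ directed away from the root $0$. Each node hosts one L-ESM. We omit the node index when discussing a single L-ESM.

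\textbf{Prosumers:} An L-ESM has a set $U$ of $n\ge1$ prosumers. Prosumer $m$ has net load $D_m$, generates $p_m$ at cost $\frac{c_m}{2}p_m^2+b_mp_m$, and sells $x_m\in\R$ in the L-ESM. It also buys $p_m^+$ from the utility at price $w^+$ and sells $p_m^-$ to it at price $w^-$. As in \cite{liurev}, $c_m>0$, $0<b_m<w^-<w^+$, and the capacity is $\overline p_m\ge0$.

\textbf{L-ESMs:} The uncleared energy and the nodal injection are
\[
X=\sum_{m\in U}x_m,\qquad P=\sum_{m\in U}(x_m+p_m^--p_m^+).
\]
Given a base price $w^0\in\R$ and an elasticity $a>0$, the sharing price is $w=w^0-aX$. The L-ESM subproblem, in the variables $s=(p_m,p_m^+,p_m^-,x_m)_{m\in U}$, is
\begin{subequations}\label{eq:L}
\begin{align}
\min_s\ F(s)={}&\sum_{m}\Big(\frac{c_m}{2}p_m^2+b_mp_m+w^+p_m^+-w^-p_m^-\Big)\notag\\
&-w^0X+\frac a2\sum_m x_m^2+\frac a2X^2\\
\text{s.t.}\quad&D_m+x_m+p_m^-=p_m+p_m^+,\label{eq:bal}\\
&0\le p_m\le\overline p_m,\quad p_m^\pm\ge0,\quad\forall m\in U.
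\end{align}
\end{subequations}
By \eqref{eq:bal}, $P=\sum_m(p_m-D_m)$. The solution of \eqref{eq:L} is the Nash equilibrium of the prosumers \cite[Proposition~3]{su}. We need this fact only as an interpretation, since the results of \cite{liu} are statements about \eqref{eq:L}.

\textbf{U-ESM:} The U-ESM chooses the base prices and the network variables to solve
\begin{subequations}\label{eq:U}
\begin{align}
\min\ &\sum_{(i,j)\in\mathcal E}r_{ij}l_{ij}\\
\text{s.t. }&P_j=\sum_{k:j\to k}P_{jk}-\sum_{i:i\to j}(P_{ij}-r_{ij}l_{ij}),\label{eq:P}\\
&Q_j=\sum_{k:j\to k}Q_{jk}-\sum_{i:i\to j}(Q_{ij}-x_{ij}l_{ij}),\label{eq:Q}\\
&v_j=v_i-2(r_{ij}P_{ij}+x_{ij}Q_{ij})+z_{ij}l_{ij},\label{eq:v}\\
&P_{ij}^2+Q_{ij}^2=l_{ij}v_i,\label{eq:cone}\\
&v_j\in[\underline v_j,\overline v_j],\ \ Q_j\in[\underline Q_j,\overline Q_j],\ \ l_{ij}\in[0,\overline l_{ij}],\\
&\textstyle\sum_{j\in\mathcal N}X_j=0,\\
&(X_j,P_j)\text{ arises from a solution of \eqref{eq:L} at }w_j^0,\label{eq:follow}
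\end{align}
\end{subequations}
for all nodes and branches. Here $r_{ij}$ and $x_{ij}$ are the resistance and reactance, $z_{ij}=r_{ij}^2+x_{ij}^2$, and $P_{ij},Q_{ij}$ are the branch flows. The variables $l_{ij}$, $v_j$, and $Q_j$ are the squared current, squared voltage, and reactive injection.

\section{Closed-Form Solution of the L-ESM Subproblem}

For each prosumer, define
\begin{align*}
\alpha_m&=\frac{w^--b_m}{c_m}-D_m,&\gamma_m&=\overline p_m-D_m,\\
\beta_m&=\frac{w^+-b_m}{c_m}-D_m,&\kappa_m&=b_m+c_m\overline p_m,
\end{align*}
and the functions
\[
y_m(\lambda)=\min\Big\{\frac{\lambda-b_m}{c_m}-D_m,\ \gamma_m\Big\},
\]
\[
h_m(\lambda)=\lambda+a\,y_m(\lambda).
\]
Thus $y_m(\lambda)$ is the net output at shadow price $\lambda$. The function $h_m$ has two linear pieces, which meet at $\kappa_m$ and have slopes at least $1$. It is therefore an increasing bijection of $\R$.

Let $\clip$ denote projection onto $[w^-,w^+]$, and let $(t)_+=\max\{t,0\}$. For any $w\in\R$, define $s(w)$ by
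\begin{equation}\label{eq:sol}
\begin{gathered}
\mu_m=h_m^{-1}(w),\qquad \lambda_m=\clip(\mu_m),\\
x_m=\frac{w-\lambda_m}{a},\qquad p_m=D_m+y_m(\lambda_m),\\
p_m^\pm=\frac1a\big(\pm(w-h_m(\lambda_m))\big)_+,
\end{gathered}
\end{equation}
and put $W(w)=w+a\sum_m x_m(w)$. The relation between $x_m$ and $\lambda_m$ is the one found in \cite[Proposition~4]{su}. All these functions of $w$ are piecewise linear, by which we mean continuous with finitely many affine pieces.

\begin{lemma}\label{lem:sol}
The map $W$ is an increasing bijection of $\R$. For $w^0=W(w)$, the unique solution of \eqref{eq:L} is $s(w)$, and its sharing price is $w$.
\end{lemma}

Appendix \ref{app:sol} proves Lemma \ref{lem:sol}.

In terms of $w=w^0-aX$, the four modes of \cite{liu} are:
\begin{enumerate}
\item \textbf{Mode 1:} $w-ax_m=c_mp_m+b_m$ and $x_m=p_m-D_m$.
\item \textbf{Mode 2:} $w-ax_m=w^+$ and $p_m-D_m=\min\{\beta_m,\gamma_m\}$.
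\item \textbf{Mode 3:} $w-ax_m=w^-$ and $p_m-D_m=\min\{\alpha_m,\gamma_m\}$.
\item \textbf{Mode 4:} $p_m=\overline p_m$ and $x_m=p_m-D_m$.
\end{enumerate}

\begin{lemma}\label{lem:modes}
At $s(w)$, prosumer $m$ is in a given mode if and only if $\mu_m$ lies in the corresponding range of Table \ref{tab:modes}. Its shared energy and net output are then as listed there.
\end{lemma}

\begin{proof}
By \eqref{eq:sol}, Modes 3 and 2 say that $\lambda_m=w^-$ and $\lambda_m=w^+$, respectively. The equation $x_m=p_m-D_m$ says that $w=h_m(\lambda_m)$, that is, $\mu_m=\lambda_m$. Mode 1 adds $\lambda_m\le\kappa_m$ to this, and Mode 4 adds $\lambda_m\ge\kappa_m$. The last two columns restate the equations defining the modes.
\end{proof}

\begin{table}[t]
\centering
\caption{Modes of one prosumer (index $m$ omitted).}
\label{tab:modes}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{cccc}
\toprule
Mode&Range of $\mu=h^{-1}(w)$&$x$&$p-D$\\
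\midrule
3&$\mu\le w^-$&$(w-w^-)/a$&$\min\{\alpha,\gamma\}$\\[3pt]
1&$w^-\le\mu\le\min\{\kappa,w^+\}$&$\dfrac{w-b-cD}{a+c}$&$x$\\[6pt]
4&$\max\{\kappa,w^-\}\le\mu\le w^+$&$\gamma$&$\gamma$\\[3pt]
2&$\mu\ge w^+$&$(w-w^+)/a$&$\min\{\beta,\gamma\}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
No entry of Table \ref{tab:modes} depends on another prosumer. All coupling is contained in the increasing change of variable $w^0=W(w)$, which preserves the order of transitions and the signs of slopes. This is why no coupled sensitivity analysis is needed.
\end{remark}

\section{Best-Response Function and Market Clearing}

The following proposition is the main result.

\begin{proposition}\label{pro:main}
As $w^0$ ranges over $\R$, the unique solution of \eqref{eq:L} has the following properties.
\begin{enumerate}
\item \textbf{Mode sequences.} Prosumer $m$ is always in one of the four modes. As $w^0$ increases, it occupies the following modes on successive intervals of positive length:
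\[
\begin{array}{ll}
3\to1\to2&\text{if }\gamma_m\ge\beta_m,\\
3\to4\to2&\text{if }\gamma_m\le\alpha_m,\\
3\to1\to4\to2&\text{if }\alpha_m<\gamma_m<\beta_m.
\end{array}
\]
\item \textbf{Transitions.} At each transition $x_m=p_m-D_m$. This value is $\alpha_m$ at $3\to1$, $\beta_m$ at $1\to2$, and $\gamma_m$ at $3\to4$ and $1\to4$. The transition $4\to2$ occurs when $X=(w^0-w^+)/a-\gamma_m$.
\item \textbf{Initial segment.} Let $\eta=\min_m\min\{\alpha_m,\gamma_m\}$. All prosumers are in Mode 3 if and only if $\frac{w^0-w^-}{a(n+1)}\le\eta$, and then $x_m=X/n=\frac{w^0-w^-}{a(n+1)}$.
\item \textbf{Monotonicity.} The functions $x_m$, $X$, and $P$ of $w^0$ are piecewise linear and non-decreasing. Between transitions, $x_m$ has slope zero exactly when $m$ is in Mode 4, and $X$ has slope zero exactly when all prosumers are. Breakpoints occur only at transitions, and a price at which exactly one prosumer changes mode is a breakpoint of $X$.
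\item \textbf{Reduction.} The attained pairs $(X,P)$ form the graph of a piecewise linear function $\varphi:\R\to\R$ with slopes in $[0,1]$ and at most $3n$ breakpoints. Consequently, eliminating the base prices from \eqref{eq:U} gives exactly the single-level problem in which \eqref{eq:follow} is replaced by $P_j=\varphi_j(X_j)$.
\end{enumerate}
\end{proposition}

Appendix \ref{app:main} proves Proposition \ref{pro:main}.

\begin{remark}
Items 1 and 2 give Lemma~1 and Proposition~1 of \cite{liu}, item 3 gives its Lemma~4, and item 4 gives its Lemmas~2 and~3, apart from the two false clauses treated in Section \ref{sec:ex1}. The function $\varphi_j$ is written $P_j(X_j)$ there. If $\gamma_m=\beta_m$, Table \ref{tab:modes} shows that Mode 4 holds at a single price. This visit is listed in \cite{liu} and omitted in \cite{liurev} and here.
\end{remark}

Algorithm \ref{alg:sort} constructs $\varphi$ by accumulating the slope changes in Table \ref{tab:modes}. Absent modes and simultaneous transitions produce steps of length zero and need no special handling. The cost is one sort and $O(n)$ arithmetic operations.

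\begin{algorithm}[t]
\caption{Construction of the Best Response}
\label{alg:sort}
\KwIn{$a$, $w^\pm$, and $\{c_m,b_m,D_m,\overline p_m\}_{m\in U}$}
\KwOut{Vertices $(w^0,X,P)$ of the response curve}
\For{each $m\in U$, with $d=1/(a+c_m)$}{
Create the triples $(h_m(w^-),\,d-1/a,\,d)$, $(h_m(\clip(\kappa_m)),\,-d,\,-d)$, and $(h_m(w^+),\,1/a,\,0)$\;
}
Sort the triples by first entry, and let $w$ be the least such entry\;
$X\leftarrow n(w-w^-)/a$, \ $P\leftarrow\sum_m\min\{\alpha_m,\gamma_m\}$\;
$(k_X,k_P)\leftarrow(n/a,0)$\;
\For{each triple $(\tau,\delta_X,\delta_P)$ in order}{
$(X,P)\leftarrow(X,P)+(\tau-w)(k_X,k_P)$\;
$w\leftarrow\tau$, \ $(k_X,k_P)\leftarrow(k_X+\delta_X,k_P+\delta_P)$\;
Record $(w+aX,X,P)$\;
}
\end{algorithm}

The response curve is affine between the recorded vertices. On its two unbounded pieces, $P$ is constant and $\mathrm dX/\mathrm dw^0=n/(a(n+1))$. To clear the market, one solves the single-level problem and reads from each curve a base price that yields the optimal $X_j$.

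The reduction is exact for the AC model. Liu et al.\ \cite{liu} further relax \eqref{eq:cone} to $P_{ij}^2+Q_{ij}^2\le l_{ij}v_i$, obtaining a mixed-integer second-order cone program (MISOCP). Section \ref{sec:ex2} shows that their tightness claim \cite[Proposition~2]{liu} fails without additional hypotheses. The following weaker statement holds. It adapts the fixed-voltage argument of Lavaei, Tse, and Zhang \cite{ltz}, with \eqref{eq:small} in the role of their angle condition.

\begin{assumption}\label{ass:slack}
The root is a slack bus, so that a free injection is added to $P_0$ in \eqref{eq:P}. All $r_{ij}$, $x_{ij}$, and $\underline v_j$ are positive, and
\begin{equation}\label{eq:small}
z_{ij}^2\,\overline l_{ij}\le x_{ij}^2\min\{\underline v_i,\underline v_j\},\quad\forall(i,j)\in\mathcal E.
\end{equation}
\end{assumption}

\begin{proposition}\label{pro:tight}
Under Assumption \ref{ass:slack}, consider an optimal solution of the MISOCP with $\underline Q_j<Q_j<\overline Q_j$ at all nodes and $l_{ij}<\overline l_{ij}$ on all branches. It satisfies \eqref{eq:cone}, whether or not voltage limits are active.
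\end{proposition}

Appendix \ref{app:tight} proves Proposition \ref{pro:tight}. The main result does not depend on it.

\section{Case Study}

\subsection{Setup}

All figures below are exact and can be checked by hand. Throughout, $a=b_m=c_m=1$, $w^-=2$, and $w^+=4$.

\subsection{Mode Transitions and Breakpoints}\label{sec:ex1}

Consider one prosumer with $(\overline p_1,D_1)=(2,0)$. It follows $3\to1\to4\to2$, with transitions at $w=3,5,6$, that is, at $w^0=4,7,8$. The whole market is in Mode 4 for $w^0\in[7,8]$ and leaves it afterwards. Indeed, at $w^0=10$, the Mode 4 point $(p,p^+,p^-,x)=(2,0,0,2)$ has $F=-12$, whereas $(2,1,0,3)$ has $F=-13$. This disproves the locking clause of \cite[Proposition~1]{liu}. By Proposition \ref{pro:main}, every prosumer ends in Mode 2.

Now add a prosumer with $(\overline p_2,D_2)=(4,2)$. It follows $3\to1\to2$, with transitions at $w=1,5$. Table \ref{tab:ex} lists the vertices. The slope of $X(w^0)$ is $1/2$ throughout $[4,10]$, while that of $P(w^0)$ drops from $1/2$ to $0$ at $w^0=8$. Hence a breakpoint of $P$ need not be one of $X$, contrary to the last clause of \cite[Lemma~2]{liu}. By item 4 of Proposition \ref{pro:main}, that clause holds when no two transitions coincide.

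\begin{table}[t]
\centering
\caption{Vertices of the two-prosumer response curve.}
\label{tab:ex}
\begin{tabular}{lrrrr}
\toprule
Sharing price $w$&$1$&$3$&$5$&$6$\\
\midrule
Base price $w^0$&$-1$&$4$&$8$&$10$\\
Uncleared energy $X$&$-2$&$1$&$3$&$4$\\
Injection $P$&$0$&$1$&$3$&$3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Tightness of the Relaxation}\label{sec:ex2}

Take the feeder $0\to1\to2$ with all resistances and reactances equal to $0.01$. Impose $v_0=1$, $v_1,v_2\in[0.9,1.1]$, $\overline l_{01}=1$, $\overline l_{12}=2$, and $Q_j\in[-2,2]$. Each node has one prosumer of capacity $1$, and the net loads are $2$, $-0.02$, and $1$. Since $\gamma_m=\alpha_m$, the injections are $(P_0,P_1,P_2)=(-1,1.02,0)$ at all prices.

In the relaxation, $P_{01}=-1$ and $1+Q_{01}^2\le l_{01}\le1$. Hence $l_{01}=1$, $Q_{01}=0$, and $v_1=1.0202$. The active balances then give $P_{12}=0.01$ and $l_{12}=1$. With $q=Q_{12}$, the remaining network variables are
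\[
(Q_0,Q_1,Q_2)=(0,\ 0.01+q,\ 0.01-q)
\]
and $v_2=1.0202-0.02q$. The cone constraint on $(1,2)$ reads $|q|\le1.01$. Every such $q$ is feasible and has loss $0.02$, so every such $q$ is optimal. Only $q=\pm1.01$ satisfies \eqref{eq:cone}.

Thus the MISOCP has optimal solutions that are not tight, although the AC problem is feasible and no reactive bound is active. If the reactive intervals are narrowed to $[-0.5,0.5]$, the MISOCP remains feasible and none of its solutions is tight. A slack bus at the root changes neither conclusion, since the loss is then $1.02+P_{01}$ and the current limit forces $P_{01}\ge-1$. As \eqref{eq:small} holds here, the hypothesis on currents cannot be dropped from Proposition \ref{pro:tight}.

\section{Conclusion}

Parametrizing an L-ESM by its sharing price separates the prosumers and gives their equilibrium decisions in closed form. The mode sequences, monotonicity properties, and single-level reduction of Liu et al.\ follow from that formula, and one sort computes the best-response function.

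The reduction is exact for any network model that depends on the L-ESMs only through $(X_j,P_j)$. Tightness of a conic relaxation is a separate matter. Our sufficient condition for it does not cover active reactive-power or current limits.

\appendices

\section{Proof of Lemma \ref{lem:sol}}\label{app:sol}

\begin{proof}
The slopes of $h_m$ are at least $1$, so those of $\lambda_m(w)$ lie in $[0,1]$ and $x_m(w)$ is non-decreasing. Hence $W$ has slopes at least $1$ and is an increasing bijection.

Fix $w$, and let $s=s(w)$ and $w^0=W(w)$, so that $w=w^0-aX$. The point $s$ is feasible: $\lambda_m\ge w^->b_m$ gives $0\le p_m\le\overline p_m$, and $p_m^+-p_m^-=x_m-y_m(\lambda_m)$ is \eqref{eq:bal}.

Let $s+\Delta s$ be any feasible point. At $s$ we have $\partial F/\partial x_m=-w^0+aX+ax_m=-\lambda_m$, and \eqref{eq:bal} gives $\Delta x_m=\Delta p_m+\Delta p_m^+-\Delta p_m^-$. Expanding $F$ therefore yields
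\begin{align*}
F(s+\Delta s)-F(s)={}&\sum_m\Big(L_m+\frac{c_m}{2}(\Delta p_m)^2\Big)\\
&+\frac a2\sum_m(\Delta x_m)^2+\frac a2(\Delta X)^2,
\end{align*}
where
\begin{align*}
L_m={}&(c_mp_m+b_m-\lambda_m)\Delta p_m\\
&+(w^+-\lambda_m)\Delta p_m^++(\lambda_m-w^-)\Delta p_m^-.
\end{align*}
Each term of $L_m$ is nonnegative:
\begin{itemize}
\item If $c_mp_m+b_m-\lambda_m\ne0$, then this coefficient is negative and $p_m=\overline p_m$, so $\Delta p_m\le0$.
\item If $\lambda_m<w^+$, then $\mu_m\le\lambda_m$, so $p_m^+=0$ and $\Delta p_m^+\ge0$.
\item If $\lambda_m>w^-$, then $\mu_m\ge\lambda_m$, so $p_m^-=0$ and $\Delta p_m^-\ge0$.
\end{itemize}
Thus $s$ is optimal. If $s+\Delta s$ is also optimal, then $\Delta p_m=\Delta x_m=L_m=0$. It follows that $\Delta p_m^+=\Delta p_m^-$ and $(w^+-w^-)\Delta p_m^+=0$, so $\Delta s=0$.
\end{proof}

\section{Proof of Proposition \ref{pro:main}}\label{app:main}

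\begin{proof}
By Lemma \ref{lem:sol}, as $w^0$ increases through $\R$, so do $w=W^{-1}(w^0)$ and $\mu_m=h_m^{-1}(w)$. By Lemma \ref{lem:modes}, prosumer $m$ therefore moves down Table \ref{tab:modes}.

\textbf{1. Mode sequences:} The range of Mode 1 has positive length exactly when $\kappa_m>w^-$, that is, $\gamma_m>\alpha_m$. The range of Mode 4 has positive length exactly when $\kappa_m<w^+$, that is, $\gamma_m<\beta_m$.

\textbf{2. Transitions:} At a transition, $\mu_m=\lambda_m\in\{w^-,\kappa_m,w^+\}$, so $x_m=p_m-D_m=y_m(\mu_m)$. This gives the stated values. For $4\to2$, the condition is $w^0-aX=h_m(w^+)=w^++a\gamma_m$.

\textbf{3. Initial segment:} All prosumers are in Mode 3 exactly when $w\le\min_mh_m(w^-)=w^-+a\eta$. On this ray, $x_m=(w-w^-)/a$ and $W(w)-w^-=(n+1)(w-w^-)$.

\textbf{4. Monotonicity:} In Modes $3,1,4,2$, the slopes of $x_m$ in $w$ are $1/a,\ 1/(a+c_m),\ 0,\ 1/a$, and those of $p_m$ are $0,\ 1/(a+c_m),\ 0,\ 0$. Their sums over $m$, the slopes $k_X$ of $X$ and $k_P$ of $P$, thus satisfy
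\begin{equation}\label{eq:slopes}
0\le k_P\le k_X.
\end{equation}
Passing to $w^0$ divides every slope by $W'=1+ak_X>0$. This proves all claims but the last. For the last, consecutive modes in a sequence have different slopes of $x_m$. A single transition therefore changes $k_X$, and hence $k_X/(1+ak_X)$.

\textbf{5. Reduction:} The function $X(w)$ has slope $n/a$ on both unbounded pieces, so its range is $\R$. By \eqref{eq:slopes}, $0\le P(w')-P(w)\le X(w')-X(w)$ whenever $w\le w'$. Hence $P=\varphi(X)$ for a non-decreasing, $1$-Lipschitz function $\varphi$. It is affine between the images of the at most $3n$ transitions. Thus \eqref{eq:follow} holds for some $w_j^0$ if and only if $P_j=\varphi_j(X_j)$, and $w_j^0$ appears nowhere else in \eqref{eq:U}.
\end{proof}

\section{Proof of Proposition \ref{pro:tight}}\label{app:tight}

\begin{proof}
Keep all $v_j$ and $X_j$ fixed. On a branch $(i,j)$, omit the subscripts of $r,x,z,l$ and set $P_{ji}=rl-P_{ij}$ and $Q_{ji}=xl-Q_{ij}$. Then \eqref{eq:P} and \eqref{eq:Q} say that each injection is the sum of the flows leaving its node. Substitution shows that \eqref{eq:v} also holds with $i$ and $j$ exchanged, and that the gap
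\[
g=lv_i-P_{ij}^2-Q_{ij}^2=lv_j-P_{ji}^2-Q_{ji}^2
\]
is symmetric. Use $P_{ij}$ and $P_{ji}$ as free coordinates, with
\[
l=\frac{P_{ij}+P_{ji}}{r},\qquad Q_{ij}=\frac{v_i-v_j+zl-2rP_{ij}}{2x},
\]
so that \eqref{eq:v} always holds, and let \eqref{eq:Q} determine the $Q_j$. If $g\ge0$ and $l<\overline l$, then \eqref{eq:small} gives $Q_{ij}^2\le lv_i<(xv_i/z)^2$. Therefore
\begin{equation}\label{eq:gap}
\frac{\partial g}{\partial P_{ji}}=\frac1r\Big(v_i-\frac zxQ_{ij}\Big)>0,
\end{equation}
and by symmetry $\partial g/\partial P_{ij}>0$.

Suppose that some optimal solution satisfying the strict inequalities of the proposition has a positive gap. Choose such a solution and such a branch $(i,j)$ with $i$ as close to the root as possible. Decrease $P_{ij}$ by a small $\epsilon>0$. If $i$ is the root, let the slack injection absorb the change. Otherwise, increase $P_{ik}$ by $\epsilon$, where $k$ is the parent of $i$.

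In both cases the active balances hold. For small $\epsilon$, the strict reactive and current inequalities persist, as does the positive gap on $(i,j)$. In the second case, the gap on $(k,i)$ is positive after the change by \eqref{eq:gap}. Since $g\ge0$ implies $l\ge0$, the new point is feasible.

In the first case the loss has fallen by $\epsilon$, contradicting optimality. In the second case the loss is unchanged and a positive gap lies closer to the root, contradicting the choice of $i$.
\end{proof}

\end{document}
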